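\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\mathrm{d}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{An Elementary Proof of Almost Global Convergence for the
Variational Attitude Estimator with Rate Gyro Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational attitude estimator reconstructs the attitude of a rigid body,
its angular velocity and a constant rate gyro bias from body-fixed sensors. Its
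main theoretical property, stated by Izadi, Viswanathan, Sanyal, Silvestre and
Oliveira, is that the estimation errors converge to zero from almost every
initial condition when the measurements are free of noise. The obstacle to
proving this is that the error equations are time-varying and have three saddle
equilibria. This paper gives a short proof that uses no invariant manifold
theory. One explicit quadratic form, evaluated on the difference of two
solutions, shows that the states trapped near a saddle meet each line in a fixed
direction at most once. By Fubini's theorem, they have measure zero. The domain
of convergence is open, dense and of full measure for all admissible gains and
every uniformly continuous attitude motion, which includes every motion with
bounded angular velocity. The original statement names no condition on the
motion; an example shows that some condition is needed.
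\end{abstract}

\section{Introduction}\label{sec:intro}
Spacecraft and unmanned vehicles commonly infer their attitude from measured
directions and from rate gyros whose output is biased. The variational estimator
of Izadi and Sanyal~\cite{IS14} was extended to this setting in~\cite{source}.
The main result of that paper, Theorem~4.3, states that the state and bias
estimates converge almost globally. The proof of it given here has the following
features: (1) it is self-contained apart from Barbalat's lemma, Fubini's theorem
and differentiable dependence of solutions on initial conditions; (2) it treats
the time dependence of the error equations directly, without invariant manifolds
or spectral analysis of the linearized dynamics; (3) it places no restriction on
the size of the gains and needs no bound on angular acceleration; and (4) it
gives ``almost global'' in both usual senses, open and dense as well as of full
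measure.

The estimator is built on Wahba's cost function~\cite{wahba}, which for suitable
weights has four critical points on $\SO$. Convergence to the set of critical
points is the routine part of the analysis. It is obtained below from Barbalat's
lemma, as it is for the complementary filters of Mahony, Hamel and
Pflimlin~\cite{MHP08}. The harder part is to show that the three unwanted
critical points attract only a negligible set. The customary argument, in
estimation~\cite{IS14} as in tracking control~\cite{Lee}, counts dimensions of
stable manifolds. For the biased case,~\cite{source} proves Lyapunov stability
and refers to the bias-free analysis of~\cite{IS14} for convergence. However, the
linearization at a saddle depends on the motion of the body. A complete argument
along those lines must therefore split the solutions of a time-varying linear
system by growth rate, and then apply a nonautonomous invariant manifold theorem.
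A recent theorem of this kind for maps, proved by the graph transform under the
assumption of a fixed splitting, is due to Mu\c{s}at and Boumal~\cite{MB26}. Their
Remark~2.7 also shows that instability at each frozen time does not suffice.

Both of those steps are replaced here by one differential inequality, whose
ingredients have a history. Adding a small cross term to an indefinite energy is
Chetaev's method of proving instability; see Bloch et al.~\cite{BKMR94}. Applying
an indefinite form to pairs of orbits is the cone condition of hyperbolic
dynamics, as used by Lewowicz~\cite{Lew80} and Zgliczy\'nski~\cite{Zgl09}. The
closest argument for an observer is that of Bouazza, Berkane and
Hamel~\cite[Theorem~1]{BBH26}, who compare two solutions and then apply Fubini's
theorem. Their system is a cascade in which the unwanted point on the sphere
repels in every direction, so Euclidean distance serves for the comparison. In
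the present problem the unwanted points are saddles, and the attitude, velocity
and bias errors are fully coupled. The contribution of this paper is a constant
quadratic form that makes the comparison work for this system, whatever the
motion of the body.

The remaining sections are arranged as follows. Section~\ref{sec:model} gives the
measurement model and the assumptions. Section~\ref{sec:est} recalls the
estimator and derives its error equations. Stability and almost global
convergence are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} shows that
the assumption on the motion cannot be omitted, and Section~\ref{sec:concl}
concludes.

\section{Measurement Model}\label{sec:model}
Write $\langle X,Y\rangle=\tr(X\T Y)$. For $a\in\bR^3$, let $a^\times$ be the
matrix of $y\mapsto a\times y$, and let $\vex$ be the inverse of
$a\mapsto a^\times$. The attitude $R(t)\in\SO$, $t\ge t_0$, satisfies
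$\dot R=R\Omega^\times$. The angular velocity $\Omega$ need only be locally
integrable, and equations containing it hold almost everywhere.

The known inertial directions are the columns of a matrix $E\in\bR^{3\times k}$
of rank three; if only two are observed, their cross product is appended. As in
the stability analysis of~\cite{source}, the measurements are free of noise:
\begin{equation}
U^m=R\T E,\qquad \Omega^m=\Omega+\beta, \label{meas}
\end{equation}
where the bias $\beta\in\bR^3$ is constant. Let $W\in\bR^{k\times k}$ be a
symmetric positive definite weight matrix. Two assumptions are made.

\smallskip\noindent
(A1) The matrix $K=EWE\T$ is constant and has three distinct eigenvalues
$\kappa_1,\kappa_2,\kappa_3>0$.

\smallskip\noindent
(A2) The motion $t\mapsto R(t)$ is uniformly continuous. This holds, for example,
if $\Omega$ is bounded.

\smallskip
Assumption (A1) is the setting of~\cite{source}, which prescribes distinct
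eigenvalues through its choice of weights and differentiates its Lyapunov
function with $K$ constant. It allows $E$ and $k$ to vary with time, since any
given $K$ is produced by $W=E^+K(E^+)\T+I-E^+E$ with $E^+=E\T(EE\T)^{-1}$.
Assumption (A2) is not stated in~\cite{source}, but the convergence theorem is
false for unrestricted motions (Proposition~\ref{prop:ex}).

After a fixed rotation of the inertial frame, we may and do take
$K=\diag(\kappa_1,\kappa_2,\kappa_3)$.

\section{Attitude State and Bias Estimator}\label{sec:est}
Let $\Phi:[0,\infty)\to[0,\infty)$ be $C^2$, with $\Phi(0)=0$ and $\Phi'>0$. The
gains are a scalar $m>0$, a symmetric positive definite matrix $P$, and a matrix
$D$ with $a\T Da\ge d|a|^2$ for some $d>0$ and all $a\in\bR^3$. For an attitude
estimate $\hat R\in\SO$, put
\begin{align*}
\cU^0&=\tfrac12\langle E-\hat RU^m,(E-\hat RU^m)W\rangle,\\
S_L&=\vex(L\T\hat R-\hat R\T L),\qquad L=EW(U^m)\T.
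\end{align*}
The estimator of~\cite{source} is
\begin{equation}
\begin{cases}
\dot{\hat R}=\hat R\hat\Omega^\times,\qquad
  \hat\Omega=\Omega^m-\omega-\hat\beta,\\
m\dot\omega=-m\hat\Omega\times\omega+\Phi'(\cU^0)S_L-D\omega,\\
\dot{\hat\beta}=\Phi'(\cU^0)P^{-1}S_L.
\end{cases}\label{est}
\end{equation}
Its errors are $Q=R\hat R\T$, $\omega$ and $\tb=\beta-\hat\beta$. Define
\begin{align*}
\cU(Q)&=\Phi\big(\langle I-Q,K\rangle\big),\\
G(Q)&=\Phi'\big(\langle I-Q,K\rangle\big)\vex(QK-KQ\T).
\end{align*}
Expressing $\omega$ in the inertial frame removes $\Omega$ from the error
equations, as the next result shows.

\begin{proposition}\label{prop:err}
With $v=R\omega$ and $D_R=RDR\T$, the errors satisfy
\begin{equation}
\begin{cases}
\dot Q=(v-R\tb)^\times Q,\\
m\dot v=-G(Q)-D_Rv+m\,v\times R\tb,\\
P\dot{\tb}=R\T G(Q).
\end{cases}\label{err}
\end{equation}
\end{proposition}

{\em Proof}: By \eqref{meas}, $\hat RU^m=Q\T E$ and $L=KR$. Hence
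$\cU^0=\langle I-Q,K\rangle$ and $L\T\hat R-\hat R\T L=R\T(KQ\T-QK)R$. Since
$R\T a^\times R=(R\T a)^\times$, it follows that $\Phi'(\cU^0)S_L=-R\T G(Q)$,
which gives the third equation. Next, $R(\Omega-\hat\Omega)=v-R\tb$. Substitute
this into
\begin{align*}
\dot Q&=\big(R(\Omega-\hat\Omega)\big)^\times Q,\\
m\dot v&=m\big(R(\Omega-\hat\Omega)\big)\times v-G(Q)-D_Rv
\end{align*}
to obtain the other two. \done

\smallskip
System \eqref{err} is $C^1$ in the state, and it depends on time only through the
continuous curve $R(t)$ in the compact set $\SO$. At each time the change from
$\omega$ to $v$ is an isometry, so it suffices to prove the results below for
$(Q,v,\tb)$.

\section{Stability and Convergence of the Estimator}\label{sec:main}

\subsection{Stability}
The first result uses the Lyapunov function of~\cite{source}.

\begin{theorem}\label{thm:stab}
Under (A1), every solution of \eqref{err} exists for all later times and is
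bounded, and the equilibrium $(I,0,0)$ is Lyapunov stable.
\end{theorem}

{\em Proof}: Let
\[
V=\cU(Q)+\tfrac m2|v|^2+\tfrac12\tb\T P\tb .
\]
This function has compact sublevel sets. It is positive except at $(I,0,0)$,
because $\langle I-Q,K\rangle=\sum_j\kappa_j(1-Q_{jj})$. The identity
$\tr(a^\times X)=-a\T\vex(X-X\T)$ gives $\dot\cU=G\T(v-R\tb)$. The terms
containing $G$ therefore cancel in $\dot V$, leaving
\begin{equation}
\dot V=-v\T D_Rv\le-d|v|^2. \label{Vdot}
\end{equation}
All the claims follow. \done

\subsection{Domain of Convergence}
The following facts about Wahba's cost function are well known~\cite{IS14,MHP08}.
Their proof is included for completeness. For $i=1,2,3$, let $Q_i$ be the
diagonal matrix with $1$ in position $i$ and $-1$ in the other two, and let
$Q_0=I$.

\begin{proposition}\label{prop:crit}
The zeros of $G$ are $Q_0,\dots,Q_3$. For each $i\ge1$,
\[
G\big(\exp(x^\times)Q_i\big)=Hx+o(|x|),
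\]
where $H=\diag(h_1,h_2,h_3)$ is invertible and $h_i<0$.
\end{proposition}

{\em Proof}: We have $G(Q)=0$ exactly when $M=QK$ is symmetric. In that case
$M^2=M\T M=K^2$, so $M$ commutes with $K^2$, a diagonal matrix with distinct
entries. Thus $M$ is diagonal, and so is $Q$. Conversely, $G$ vanishes at the four
diagonal rotations. For $M=Q_iK$, the identity
$x^\times M+Mx^\times=((\tr M)x-Mx)^\times$ shows that $H$ is a positive multiple
of $(\tr M)I-M$. With $\{i,j,l\}=\{1,2,3\}$, the entries of this diagonal matrix
in positions $i,j,l$ are $-\kappa_j-\kappa_l$, $\kappa_i-\kappa_l$ and
$\kappa_i-\kappa_j$. \done

\smallskip
The main result can now be proved.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), the initial errors at time $t_0$ for which
$(Q,\omega,\tb)\to(I,0,0)$ form an open and dense subset of
$\SO\times\bR^3\times\bR^3$ whose complement has measure zero. In view of
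Theorem~\ref{thm:stab}, the estimator \eqref{est} is therefore almost globally
asymptotically stable.
\end{theorem}

{\em Proof}: {\em Step 1: every solution converges to some $(Q_i,0,0)$.}
Barbalat's lemma~\cite[Lemma~8.2]{Khalil} says that if a function has a finite
limit as $t\to\infty$ and a uniformly continuous derivative, then that derivative
tends to zero. A solution of \eqref{err} is bounded, hence Lipschitz in $t$. The
derivatives $\dot V$, $\dot v$ and $\dot Q$ are continuous functions of
$(R,Q,v,\tb)$ on a compact set, so by (A2) they are uniformly continuous in $t$.

Now apply the lemma three times. Since $V$ converges, $\dot V\to0$, and so
$v\to0$. Therefore $\dot v\to0$, and so $G(Q)\to0$. As $G$ has finitely many zeros
on the compact set $\SO$, the continuous curve $Q(t)$ converges to one of them.
Therefore $\dot Q\to0$, and so $\tb\to0$.

\smallskip
{\em Step 2: an inequality for two solutions near a saddle.}
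Fix $i\ge1$. Near $(Q_i,0,0)$, use the coordinates $z=(x,v,\tb)\in\bR^9$, where
$Q=\exp(x^\times)Q_i$. Then \eqref{err} reads $\dot z=F(R,z)$, with $F$ of class
$C^1$ and $F(R,0)=0$. By Proposition~\ref{prop:crit}, its linearization
$\dot z=A(R)z$ is
\begin{equation}
\begin{gathered}
\dot x=v-R\tb,\qquad m\dot v=-Hx-D_Rv,\\
P\dot{\tb}=R\T Hx.
\end{gathered}\label{lin}
\end{equation}
Let $J=\diag(\sign h_1,\sign h_2,\sign h_3)$, and for $0<\eps\le1$ put
\begin{align*}
q_0(z)&=\tfrac12\big(x\T Hx+m|v|^2+\tb\T P\tb\big),\\
q(z)&=q_0(z)+\eps m\,v\T Jx .
\end{align*}
Along \eqref{lin} we have $\dot q_0=-v\T D_Rv$, by the same cancellation as in
\eqref{Vdot}. Hence
\begin{align*}
\dot q-\eps q={}&-v\T D_Rv-\eps\big(x\T HJx+q_0\big)\\
&+\eps\,v\T\big(mJ(v-R\tb-\eps x)-D_R\T Jx\big).
\end{align*}
The form $x\T HJx+q_0$ is positive definite in $z$, since the coefficient of
$x_j^2$ is $|h_j|+h_j/2>0$. So there are constants $c,C>0$, independent of $R$ and
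$\eps$, such that
\begin{equation}
\begin{aligned}
\dot q-\eps q&\le-d|v|^2-\eps c|z|^2+\eps C|v||z|\\
&\le-\gamma|z|^2,\qquad \gamma=\eps c-\frac{\eps^2C^2}{4d}.
\end{aligned}\label{strict}
\end{equation}
Fix $\eps$ so small that $\gamma>0$, and fix $\ell>0$ with
$|\nabla q(z)|\le\ell|z|$.

Since $\SO$ is compact, the chart contains a closed ball $B$ about $0$ on which
$\|\partial_zF(R,z)-A(R)\|\le\gamma/\ell$ for all $R$. While two solutions
$z',z''$ of the nonlinear system lie in $B$, the mean value inequality shows that
their difference $z=z'-z''$ satisfies $|\dot z-A(R)z|\le(\gamma/\ell)|z|$. This
remainder adds at most $\gamma|z|^2$ to $\dot q$, so \eqref{strict} gives
\begin{equation}
\frac{\di}{\di t}\,q(z'-z'')\le\eps\,q(z'-z''). \label{key}
\end{equation}

\smallskip
{\em Step 3: each saddle attracts a null set.}
For an integer $n\ge t_0$, let $Z_n$ be the set of states at time $n$ whose
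solutions lie in $B$ for all $t\ge n$. It is closed, by continuous dependence on
initial conditions. Suppose that two points of $Z_n$ differ only in the coordinate
$x_i$, by $s\ne0$. By \eqref{key}, their solutions satisfy
\[
q\big(z'(t)-z''(t)\big)\le\tfrac12h_is^2e^{\eps(t-n)}\to-\infty,
\]
which is impossible because $B$ is bounded. Thus $Z_n$ meets each line parallel to
the $x_i$-axis at most once, and it has measure zero by Fubini's theorem.

A solution converging to $(Q_i,0,0)$ lies in $Z_n$ at time $n$, for some $n$. The
solution map from time $t_0$ to time $n$ is a $C^1$ diffeomorphism onto an open
set, so the preimage of $Z_n$ has measure zero. Take the union over $n$ and over
$i=1,2,3$. By Step~1, every initial condition outside this null set leads to
$(I,0,0)$. In particular, the domain of convergence is dense.

Finally, Step~1 and \eqref{Vdot} show that a solution converges to $(I,0,0)$ if
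and only if $V<\min_{i\ge1}\cU(Q_i)$ at some time. This is an open condition on
the initial state. \done

\smallskip
Since $\Omega-\hat\Omega=\omega-\tb$, the angular velocity estimation error also
tends to zero on this domain. The theorem concerns the full error space. By
Fubini's theorem it also implies that, for almost every initial bias error, the
initial pairs $(Q,\omega)$ leading to convergence form an open dense set of full
measure in $\SO\times\bR^3$.

\section{An Example with Unbounded Spin}\label{sec:ex}
Assumption (A2) was used only in Step~1. The following example, which is not
needed for the proof above, shows that it cannot simply be deleted. A rapidly
accelerating spin averages out the components of the bias normal to the spin axis
before the estimator can correct them.

\begin{proposition}\label{prop:ex}
For any $K,\Phi,m,D,P$ as above, there is a smooth motion $R(t)$ and a nonempty
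open set of initial errors for which $\tb$ does not tend to zero.
\end{proposition}

{\em Proof}: Take $t_0=0$, and let $R(t)$ be the rotation through the angle
$\mu e^t$ about the third axis, with $\mu>0$. Its first column is
$r(t)=(\cos\mu e^t,\sin\mu e^t,0)\T$. Put $a(t)=-\int_t^\infty r(s)\,\di s$.
Substituting $u=\mu e^s$ and integrating by parts shows that this improper
integral converges and that $|a(t)|\le2e^{-t}/\mu$.

On the forward invariant set $\{V\le1\}$, the first equation of \eqref{err} bounds
$|G(Q)|$ and $|\frac{\di}{\di t}G(Q)|$ by a constant $C_1$ independent of $\mu$.
The first component $p$ of $P\tb$ satisfies $\dot p=\dot a\T G(Q)$. Another
integration by parts gives
\[
|p(t)-p(0)|\le C_1\Big(|a(t)|+|a(0)|+\int_0^\infty\!|a|\,\di s\Big)
\le\frac{6C_1}{\mu}.
\]
For large $\mu$, the open set $\{V<1,\ |p|>6C_1/\mu\}$ is nonempty. Along any
solution starting in it, $p$ stays bounded away from zero. \done

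\section{Conclusion}\label{sec:concl}
The variational attitude estimator with constant gyro bias has been shown, by
elementary means, to converge on an open dense set of full measure. Barbalat's
lemma sends every solution to one of four equilibria. Near each of the three
saddles, the quadratic part of the energy plus one cross term satisfies inequality
\eqref{key} on differences of solutions, and Fubini's theorem then shows that the
saddle attracts a null set. This second part of the argument uses only continuity
of the motion. The first part uses uniform continuity, and without some such
condition the bias estimate can fail to converge to the true bias on an open set
of initial errors.

\end{document}
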